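# A convergence criterion for underlying paths in interior point methods for the monotone semidefinite linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine scaling directions of an interior point method can be integrated into curves, called off-central paths. For a monotone, strictly feasible semidefinite linear complementarity problem (SDLCP), Sim and Zhao proved that the accumulation points of these paths are solutions. They left convergence open, and they found paths with unbounded first derivatives. We study both matters for the scalings $P^TP=X^{-1}(XY)^{(1+p)/2}$, which belong to their class. Here $p$ is an analytic function of the duality gap $\mu$ with a finite or infinite limit at $\mu=0$. We show that all paths of all such problems converge if and only if $\int_0^1e^{-c|p(\mu)|}\,d\mu/\mu<\infty$ for every $c>0$. In that case each path has finite length near $\mu=0$ and a maximally complementary limit. Neither uniqueness nor strict complementarity is assumed. The same condition is necessary and sufficient for all paths of all strictly complementary problems to have bounded first derivatives near $\mu=0$. For convergence on strictly complementary problems, any constant exponent with $|p|>1$ is enough.

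## 1 Introduction

### 1.1 What is known about the limit of an underlying path?

Sim and Zhao [17] defined the off-central paths of a monotone SDLCP as the integral curves of the field of affine scaling directions. They allowed any scaling matrix $P$ that is analytic in $(X,Y)$ and makes $PXYP^{-1}$ symmetric. They proved that each path exists for all $\mu>0$ and that its accumulation points at $\mu=0$ are solutions. Convergence follows if the solution is unique, and the general case was posed as an open question [17, Remark 2.3]. They also showed that dual HKM paths can have unbounded derivatives on a nondegenerate, strictly complementary semidefinite program (SDP). The subsequent papers [15,16,18] assume strict complementarity and give criteria for an individual HKM or NT path to be analytic in $\mu$ or $\sqrt\mu$ at $\mu=0$.

More is known about paths defined by algebraic equations. The central path of an SDP converges [6] and has a Puiseux expansion, cf. [1]. The same has recently been shown for weighted AHO paths [10]. Under strict complementarity, several kinds of weighted paths are analytic in $\mu$ or $\sqrt\mu$ [5,9,14]. These arguments use the algebraic equations, which are not available for the paths of [17]. The AHO direction lies outside the class of [17], and its trajectories from general starting points can converge to nonoptimal points [13].

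### 1.2 Which search directions are considered?

We take $P=S^{1/2}$, where

$$S=X^{-1}(XY)^{(1+p)/2}=X^{-1/2}\big(X^{1/2}YX^{1/2}\big)^{(1+p)/2}X^{-1/2}.\tag{1}$$

For constant $p$ these are the scalings of Muramatsu's power class [12]. The values $p=-1,0,1$ give the HKM, NT and dual HKM directions. We let the exponent depend on the duality gap, $p=p(X\bullet Y/n)$. The function $p$ is analytic on $(0,\infty)$ and has a limit $p_0\in[-\infty,\infty]$ at $0$.

All these scalings satisfy the hypotheses of [17]. They also belong to the Monteiro–Zhang family, so the usual iteration bound for short-step SDP methods applies to them [11].

### 1.3 Main results

For monotone, strictly feasible problems, we show that the limiting behavior of the paths is governed by the condition

$$\int_0^1e^{-c|p(\mu)|}\,\frac{d\mu}{\mu}<\infty\quad\text{for every }c>0.\tag{2}$$

The growth required is very slow. With $\ell(\mu)=\log\log(e+1/\mu)$, condition (2) holds for $p=\ell^{\,a}$ whenever $a>1$. It fails for every constant multiple of $\ell$, and for every constant $p$.

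Under (2), every path of every problem has finite length on $(0,1]$ and converges to a maximally complementary solution (Theorem 3.1). For these directions, this strengthens [17, Theorem 2.4] to convergence and removes the uniqueness assumption from [17, Corollary 2.1]. If the problem also has a strictly complementary solution, every path has a bounded first derivative on $(0,1]$ (Theorem 3.2). Thus the behavior found in [17, Theorem 3.3] can be avoided within the class of [17]. Neither result restricts the starting point.

Both conclusions fail, on explicit SDPs, whenever (2) fails. The resulting equivalence is our main theorem, Theorem 3.4. We also show that, under strict complementarity, $|p_0|>1$ suffices for convergence (Theorem 3.3).

The idea of the proof is as follows. In the formal limit $p=\infty$, the flag spanned by the leading eigenvectors of $YX$ does not move, and the paths become the weighted paths of Chua [4,5]. Under (2), the rescaled flag follows a linear flow up to an integrable error. Monotonicity then bounds the motion of $(X,Y)$ by the motion of the flag.

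### 1.4 Notation and conventions

We write $\mathcal S^n$ for the symmetric matrices of order $n$ and $M\bullet N=\mathrm{Tr}(M^TN)$. The entrywise product is $M\circ N$, and $[M,N]=MN-NM$. Norms are Euclidean or Frobenius. A subspace of $\mathcal S^n\times\mathcal S^n$ is *monotone* if $U\bullet W\ge0$ for all its elements $(U,W)$.

A solution $(X,Y)$ is *strictly complementary* if $X+Y\succ0$. It is *maximally complementary* if the ranges of $X$ and $Y$ contain the corresponding ranges of every solution. Unless stated otherwise, estimates refer to small $\mu$, and their constants may depend on the problem and the path.

## 2 Definition and basic properties of the paths

The SDLCP is

$$XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\succeq0,\tag{3}$$

with linear maps $A,B:\mathcal S^n\to\mathbb R^{n(n+1)/2}$. Let $\mathcal F$ be the affine space defined by the middle equation, and let $\mathcal L$ be its direction space. The following assumptions hold throughout.

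**Assumption 2.1** The subspace $\mathcal L$ is monotone, and $\mathcal F$ contains a positive definite pair.

**Assumption 2.2** The matrix $P=S^{1/2}$ is given by (1) with $p=p(X\bullet Y/n)$. The function $p:(0,\infty)\to\mathbb R$ is analytic, and $p(\mu)\to p_0\in[-\infty,\infty]$ as $\mu\to0$.

Let $H_P(M)$ be the symmetric part of $PMP^{-1}$. An *off-central path* is a differentiable curve $Z(\mu)=(X(\mu),Y(\mu))$, $\mu>0$, of positive definite pairs in $\mathcal F$ such that $X\bullet Y=n\mu$ and

$$H_P(XY'+X'Y)=\frac1\mu H_P(XY).$$

With $N=XY/\mu$, this equation is equivalent to

$$SN'+(SN')^T=0.\tag{4}$$

Since $P$ is analytic and $SXY$ is symmetric, the following result applies.

**Theorem 2.1** ([17, Lemma 2.1, Theorems 2.3 and 2.4]) *Every positive definite pair in $\mathcal F$ lies on exactly one off-central path. The path is analytic on $(0,\infty)$ and bounded on $(0,1]$. Its accumulation points as $\mu\to0$ solve (3).*

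In [17] the initial gap is $1$. An initial gap $\mu_0$ reduces to that case on dividing $X,Y,q,\mu$ by $\mu_0$.

The central path $(X_c,Y_c)$ is the unique positive definite solution of $X_cY_c=\mu I$ in $\mathcal F$ [7]. It is one of these paths.

*Remark 2.1* Replacing $(X,Y,p)$ by $(Y,X,-p)$ changes $S$ into $S^{-1}$ and $N$ into $N^T$, and so preserves (4). We may therefore assume $p_0\ge0$. Condition (2) then forces $p_0=+\infty$.

**Lemma 2.1** *Let $\mathcal M$ be a monotone subspace. Let $\mathcal H$ be a self-adjoint operator on $\mathcal S^n$ with spectrum in $[c_1,c_2]\subset(0,\infty)$. Then, for all $U,W\in\mathcal S^n$,*

$$\|(U,W)\|\le C\big(\|W+\mathcal HU\|+\mathrm{dist}((U,W),\mathcal M)\big),$$

*where $C$ depends only on $c_1$ and $c_2$.*

*Proof* For $(U,W)\in\mathcal M$ we have $c_1\|U\|^2\le U\bullet(W+\mathcal HU)$. This bounds $U$, and then $W$. In general, apply this to the nearest point of $\mathcal M$. □

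The next lemma describes a path through the eigenvectors of $YX$. That the extreme eigenvalues of $N$ are constant was shown in [17, Theorem 2.2].

**Lemma 2.2** *Along a path, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $N$ are constant, and there is a smooth $V(\mu)$ with*

$$V^TXV=I,\qquad Y=\mu V\Lambda V^T,\qquad\Lambda=\mathrm{diag}(\lambda_i).$$

*Put*

$$\sigma_i=\lambda_i^{(1+p(\mu))/2},\qquad\theta_{ij}=\frac{\sigma_i}{\sigma_i+\sigma_j},\qquad h_{ij}=\theta_{ij}\lambda_j+\theta_{ji}\lambda_i.$$

*Every such $V$ satisfies*

$$(V^{-1}V')_{ij}=-\theta_{ij}(V^TX'V)_{ij}\quad\text{if }\lambda_i\ne\lambda_j,\tag{5}$$

$$(Y/\mu)'+V\big(h\circ(V^TX'V)\big)V^T=0,\tag{6}$$

$$\|\mu V^TX'V\|\le\|\Lambda\|/\lambda_n.\tag{7}$$

*Proof* The matrix $N^{k-1}S^{-1}$ is symmetric and $SN'$ is skew-symmetric. Hence $(\mathrm{Tr}\,N^k)'=0$ for all $k\ge1$, and the eigenvalues are constant. We can therefore write $X^{1/2}YX^{1/2}=\mu O\Lambda O^T$ with $O$ smooth and orthogonal, and take $V=X^{-1/2}O$.

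Let $G=V^{-1}V'$. Differentiating $V^TXV=I$ gives $G+G^T=-V^TX'V$. We have $N=V^{-T}\Lambda V^T$, and $S$ is a positive multiple of $V\mathrm{diag}(\sigma_i)V^T$. Thus (4) reads

$$(\lambda_i-\lambda_j)(\sigma_iG_{ji}-\sigma_jG_{ij})=0,$$

which gives (5). Equation (6) follows entrywise from $(Y/\mu)'=V(G\Lambda+\Lambda G^T)V^T$, also when $\lambda_i=\lambda_j$.

Finally, put $M=\mu V^TX'V$ and take the inner product of (6) with $\mu^2X'$. Since $X'\bullet Y'\ge0$ and $h_{ij}\ge\lambda_n$, we get $\lambda_n\|M\|^2\le\Lambda\bullet M$. This proves (7). □

If $\lambda_j/\lambda_i=e^{2c}$, then $\theta_{ij}$ equals

$$\epsilon_c(\mu):=\frac1{1+e^{c(1+p(\mu))}}.$$

Let $\epsilon(\mu)=\max\{\theta_{ij}:\lambda_i<\lambda_j\}$, with $\epsilon=0$ on the central path. If (2) holds and $p_0=+\infty$, then

$$\epsilon(\mu)\to0,\qquad\int_0^1\epsilon(\mu)\,\frac{d\mu}\mu<\infty.\tag{8}$$

**Corollary 2.1** *Suppose that $N$ has a simple eigenvalue $\lambda_*$ and that all its other eigenvalues equal $\lambda$. Let $v$ be the column of $V$ belonging to $\lambda_*$, and let $w=Xv$. Then $Y=\mu(\lambda X^{-1}+(\lambda_*-\lambda)vv^T)$, and the following hold for $c>0$.*

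(a) *If $\lambda_*=e^{2c}\lambda$, then $v'+\epsilon_cX^{-1}X'v\in\mathbb Rv$.*

(b) *If $\lambda_*=e^{-2c}\lambda$, then $w'-\epsilon_cX'X^{-1}w\in\mathbb Rw$.*

*Proof* We have $VV^T=X^{-1}$, which gives the formula for $Y$. By (5), $v'+\theta X^{-1}X'v\in\mathbb Rv$, where $\theta=\epsilon_c$ in case (a) and $\theta=1-\epsilon_c$ in case (b). □

*Remark 2.2* Except for (7), these statements use only equation (4). They therefore apply to each diagonal block of a block diagonal path.

## 3 Limiting behavior of the paths

### 3.1 Convergence for general problems

Let $\mu=t^\nu$, where $\nu$ is an even positive integer. A dot denotes $t\,d/dt$, and $\int_0$ denotes an integral over some interval $(0,t_0]$. Given matrices $R(t)$ that are invertible for small $t>0$, put

$$\Psi_t(X,Y)=(R^{-1}XR^{-T},\ R^TYR/\mu).$$

We call $R$ a *regular scaling* if it has the following three properties.

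(i) The matrices $R$, $t^{\nu/2}R^{-1}$ and $D(t)=(R^{-1}\dot R)^T$ are analytic at $t=0$, and $D=D(0)$ is diagonalizable with real eigenvalues.

(ii) $\Psi_t(\mathcal F)=Z^\circ+\mathrm{range}\,E(t)$, where $Z^\circ$ is constant, the linear map $E(t)$ is analytic at $t=0$, and $E(0)$ is injective.

(iii) For every path, $\hat Z=(\hat X,\hat Y)=\Psi_t(Z(t^\nu))$ is bounded as $t\to0$.

The subspace $\mathcal L_t=\mathrm{range}\,E(t)$ is then monotone for $t>0$, and by continuity for $t=0$.

**Lemma 3.1** *Every problem has a regular scaling.*

*Proof* Let $X_c=RR^T$ be the Cholesky factorization along the central path. The entries of $R$ are bounded semialgebraic functions of $\mu$. By Puiseux's theorem [2], they are convergent power series in $t=\mu^{1/\nu}$ for some even $\nu$.

The matrices $t^{\nu/2}R^{-1}$ and $D(t)$ are meromorphic at $0$. The first is bounded for $t>0$ because $\mu R^{-T}R^{-1}=Y_c$. The second is triangular, and $D(t)+D(t)^T=R^{-1}\dot X_cR^{-T}$ is bounded by (7). Hence both are analytic at $0$.

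For small $t>0$, the matrix $\Omega(s)=R(t)^{-1}R(te^{is})$ satisfies

$$\frac{d\Omega}{ds}=i\,\Omega\,D(te^{is})^T,\qquad\Omega(0)=\Omega(2\pi)=I.$$

Letting $t\to0$ gives $\exp(2\pi iD^T)=I$. So $D$ is diagonalizable with integer eigenvalues, and (i) holds.

The set $\Psi_t(\mathcal F)$ contains $Z^\circ=(I,I)$. Applying $\Psi_t$ to a basis of $\mathcal L$ gives a meromorphic matrix of full column rank. By the Smith normal form over the ring of convergent power series, this matrix equals $E(t)C(t)$, where $E$ is analytic, $E(0)$ is injective and $C(t)$ is invertible for small $t>0$. This proves (ii).

Finally, $(\hat X-I)\bullet(\hat Y-I)\ge0$ and $\hat X\bullet\hat Y=n$ give $\mathrm{Tr}\,\hat X+\mathrm{Tr}\,\hat Y\le2n$, which proves (iii). □

We also need a statement on integrable perturbations of a linear flow, in the spirit of Levinson's theorem [8].

**Lemma 3.2** *Let $L$ be diagonalizable with real eigenvalues. Let $\xi(t)\ne0$ be a smooth vector function with $\dot\xi=L\xi+\alpha(t)\xi+f(t)$, where $\alpha$ is scalar and $\int_0\|f\|\,\|\xi\|^{-1}dt/t<\infty$. Then $u=\xi/\|\xi\|$ converges to an eigenvector of $L$, and*

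$$\int_0\mathrm{dist}(Lu,\mathbb Ru)\,\frac{dt}t<\infty.$$

*Proof* After a change of inner product, $L$ is symmetric. Then

$$\dot u=Lu-\langle u,Lu\rangle u+g,\qquad\|g\|\le\|f\|/\|\xi\|.$$

Write $L=\gamma_0I+\sum_{j\ge1}\gamma_j\Pi_j$. Here $\gamma_j>0$ is the $j$th gap between distinct eigenvalues, and $\Pi_j$ projects onto the eigenspaces above that gap.

Fix $j$ and write $\|\Pi_ju\|=\sin\psi$ and $\|u-\Pi_ju\|=\cos\psi$. The angle $\psi\in[0,\pi/2]$ is locally Lipschitz. Differentiating the two norms gives, almost everywhere,

$$\dot\psi\ge\gamma_j\sin\psi\cos\psi-2\|g\|.$$

Since $\psi$ is bounded, $\mathrm{dist}(\Pi_ju,\mathbb Ru)=\sin\psi\cos\psi$ is integrable with respect to $dt/t$. Summing over $j$ gives the integral bound. It follows that $\int_0\|\dot u\|\,dt/t<\infty$, so $u$ converges. The integral bound forces the limit to be an eigenvector. □

Fix a path and a regular scaling. Put $\hat V=R^TV$ and $\Gamma=V^{-1}\dot V$. Then

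$$\hat X=\hat V^{-T}\hat V^{-1},\qquad\hat Y=\hat V\Lambda\hat V^T,\qquad\dot{\hat V}=D(t)\hat V+\hat V\Gamma.\tag{9}$$

By (iii), both $\hat V$ and $\hat V^{-1}$ are bounded. By (ii), $\hat Z=Z^\circ+E(t)z(t)$ with $z$ smooth and bounded. Hence

$$(U,W):=\dot{\hat Z}=E\dot z+\dot Ez,\qquad\mathrm{dist}((U,W),\mathcal L_t)=O(t).\tag{10}$$

For a matrix $M$, let $M_-$ keep the entries $M_{ij}$ with $\lambda_i<\lambda_j$ and have zeros elsewhere. Define

$$(d_{ij})=\hat V^{-1}D\hat V,\qquad\beta=\|(\hat V^{-1}D\hat V)_-\|.$$

For each $k$ with $\lambda_k>\lambda_{k+1}$, let $\xi_k=\hat v_1\wedge\dots\wedge\hat v_k$, where the $\hat v_i$ are the columns of $\hat V$. Let $D^{[k]}$ be the operator on $\bigwedge^k\mathbb R^n$ that applies $D$ to one factor at a time and sums the results. It is diagonalizable with real eigenvalues.

The $k$-fold wedge products of the $\hat v_i$ form a basis whose matrix and inverse matrix are bounded. Replacing a factor $\hat v_j$ of $\xi_k$ by $\hat v_i$ gives a multiple of $\xi_k$ if $i\le k$. If $i>k$, it gives another basis vector, up to sign. Therefore

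$$\dot\xi_k=D^{[k]}\xi_k+\alpha_k\xi_k+O\big(\|\Gamma_-\|+\|D(t)-D\|\big),\tag{11}$$

$$\beta=O\Big(\sum_k\mathrm{dist}(D^{[k]}\xi_k,\mathbb R\xi_k)\Big),\tag{12}$$

where $\alpha_k=\sum_{j\le k}\Gamma_{jj}$.

**Proposition 3.1** *Suppose that (8) holds. Then each $\xi_k/\|\xi_k\|$ converges to an eigenvector of $D^{[k]}$, and $\int_0\|\dot{\hat Z}\|\,dt/t<\infty$.*

*Proof* By (5) and (7), $\Gamma_-=O(\epsilon)$. Hence Lemma 3.2 applies to (11). It gives the first assertion and, by (12), $\int_0\beta\,dt/t<\infty$.

Let $\hat\Gamma=\hat V^{-1}\dot{\hat V}$. By (9), $\hat\Gamma_-=O(\beta+\epsilon+t)$, and

$$\hat V^TU\hat V=-\hat\Gamma-\hat\Gamma^T,\qquad\hat V^{-1}W\hat V^{-T}=\hat\Gamma\Lambda+\Lambda\hat\Gamma^T.$$

For $\lambda_i\le\lambda_j$ it follows that

$$(\hat V^{-1}W\hat V^{-T})_{ij}+\lambda_i(\hat V^TU\hat V)_{ij}=(\lambda_j-\lambda_i)\hat\Gamma_{ij}.$$

With $g_{ij}=\min(\lambda_i,\lambda_j)$, this says that

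$$W+\hat V\big(g\circ(\hat V^TU\hat V)\big)\hat V^T=O(\|\hat\Gamma_-\|).$$

The operator acting on $U$ is self-adjoint, bounded and uniformly positive definite. Lemma 2.1 and (10) give $\|\dot{\hat Z}\|=O(\beta+\epsilon+t)$, which is integrable with respect to $dt/t$. □

**Theorem 3.1** *Under Assumptions 2.1 and 2.2 and condition (2), every off-central path has finite length on $(0,1]$ and converges to a maximally complementary solution of (3).*

*Proof* By Remark 2.1 we may assume (8). Take the scaling of Lemma 3.1. Then

$$X=R\hat XR^T,\qquad Y=(t^{\nu/2}R^{-1})^T\,\hat Y\,(t^{\nu/2}R^{-1}).$$

The outer factors are analytic at $0$, and $\hat Z$ has finite length by Proposition 3.1. So $Z$ has finite length and converges. Its limit is a solution by Theorem 2.1.

For any solution $(X^*,Y^*)$, monotonicity gives

$$X\bullet Y^*+X^*\bullet Y\le n\mu.\tag{13}$$

Since $Y\succeq\lambda_n\mu X^{-1}$, we get $X^*\bullet X^{-1}\le n/\lambda_n$, and hence $X^*\preceq(n/\lambda_n)X(\mu)$. Likewise $Y^*\preceq(n/\lambda_n)Y(\mu)$. Letting $\mu\to0$ proves maximal complementarity. □

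The last paragraph does not use (2), so it applies to every convergent path.

### 3.2 Strictly complementary problems

In this subsection (3) has a strictly complementary solution $Z^*$. After an orthogonal change of basis, $X^*=\mathrm{diag}(X^*_{11},0)$ and $Y^*=\mathrm{diag}(0,Y^*_{22})$ with $X^*_{11},Y^*_{22}\succ0$. We use the standard block scaling, cf. [9,14,18]:

$$\mu=t^2,\qquad R=\mathrm{diag}(I,tI),\qquad D(t)=D=\mathrm{diag}(0,I).$$

Split any pair as $Z=Z_0+Z_1+Z_2$. Here $Z_0$ consists of the blocks $X_{11},Y_{22}$, the part $Z_1$ of the off-diagonal blocks, and $Z_2$ of $X_{22},Y_{11}$. Then $\Psi_t(Z)=Z_0+Z_1/t+Z_2/t^2$.

This scaling is regular. Property (i) is clear. By (13), $X_{22}$ and $Y_{11}$ are $O(\mu)$, and (iii) follows from positive definiteness and Theorem 2.1.

For (ii), take $Z^\circ=Z^*$. Choose a basis of $\{Z\in\mathcal L:Z_1=Z_2=0\}$, extend it to a basis of $\{Z\in\mathcal L:Z_2=0\}$, and then to a basis of $\mathcal L$. Assign the levels $0,1,2$ to the vectors chosen at these three stages. A basis vector $b$ of level $0$, $1$ or $2$ gives $E(t)$ the column

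$$b_0,\qquad b_1+tb_0\qquad\text{or}\qquad b_2+tb_1+t^2b_0,\tag{14}$$

respectively. These columns are independent at $t=0$.

Write $M^e$ and $M^o$ for the block diagonal and off-diagonal parts of a matrix or a pair. For a matrix $M$, the commutator $[D,M]$ is off-diagonal and has norm $\|M^o\|$. By (14), $\mathcal L_0$ contains both parts of each of its elements.

Put $\rho=\|\hat Z^o\|$. By (14), $\hat Z^o=(E(0)z)^o+O(t)$. So the coordinates of $z$ of level 1 are $O(\rho+t)$, and monotonicity of $\mathcal L_0$ gives

$$[D,\hat X]\bullet[D,\hat Y]=\hat X^o\bullet\hat Y^o\ge-Ct(\rho+t).\tag{15}$$

Let $\delta_X=D\hat X+\hat XD$ and $\delta_Y=D\hat Y+\hat YD$, and let $\mathcal HM=\hat V(h\circ(\hat V^TM\hat V))\hat V^T$. Since $R^{-1}\dot XR^{-T}=U+\delta_X$, equation (6) becomes

$$W+\mathcal HU=\delta_Y-\mathcal H\delta_X.\tag{16}$$

We also record that

$$2\mu Z'=\dot Z=\dot{\hat Z}_0+t(\hat Z_1+\dot{\hat Z}_1)+t^2(2\hat Z_2+\dot{\hat Z}_2).\tag{17}$$

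**Lemma 3.3** *For every exponent $p$, we have $\dot{\hat Z}=O(\rho+t)$ and $\mu Z'=O(\rho^2+t^2)$.*

*Proof* For each distinct eigenvalue $a$ of $\Lambda$, let $Q_a=\sum_{\lambda_i=a}\hat v_i\hat v_i^T$. Then $Q_a=\pi_a(\hat Y\hat X)\hat X^{-1}$ for a fixed interpolation polynomial $\pi_a$. Hence $[D,Q_a]=O(\rho)$. Indexing $h$ by eigenvalues, we have

$$\mathcal HM=\sum_{a,b}h_{ab}Q_aMQ_b,\qquad\sum_aQ_a=\hat X^{-1},\qquad\sum_aaQ_a=\hat Y.$$

Moreover, $h_{aa}=a$, and $Q_a\hat XQ_b=0$ for $a\ne b$. The right side of (16) is therefore $T+T^T$, where

$$T=\sum_{a,b}(b-h_{ab})Q_a\hat XDQ_b=\sum_{a\ne b}(b-h_{ab})Q_a\hat X[D,Q_b].$$

The numbers $h_{ab}$ lie in $[\lambda_n,\lambda_1]$ for every value of $p$. The matrices $Q_a$ and $\hat X$ are block diagonal up to $O(\rho)$. Thus

$$T=O(\rho),\qquad T^e=O(\rho^2),\qquad(\mathcal HU)^e=\mathcal H(U^e)+O(\rho\|U\|).$$

Lemma 2.1, with (10) and (16), gives $(U,W)=O(\rho+t)$. Hence also $\dot z=O(\rho+t)$. The block diagonal part of (16) now gives

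$$W^e+\mathcal H(U^e)=O(\rho(\rho+t)).$$

By (14) and the bound on the coordinates of level 1, $(\dot Ez)^e=O(t(\rho+t))$. So $(U^e,W^e)$ is within $O(t(\rho+t))$ of $(E(0)\dot z)^e\in\mathcal L_0$. A second use of Lemma 2.1 gives $(U^e,W^e)=O(\rho^2+t^2)$. Substitution in (17) completes the proof. □

The next two proofs use the matrices

$$x^\pm=\hat V^T(D\hat X\pm\hat XD)\hat V,\qquad y^\pm=\hat V^{-1}(D\hat Y\pm\hat YD)\hat V^{-T}.$$

By (9), their entries are

$$x^\pm_{ij}=d_{ji}\pm d_{ij},\qquad y^\pm_{ij}=\lambda_jd_{ij}\pm\lambda_id_{ji}.\tag{18}$$

The left side of (15) equals $x^-\bullet y^-$, and $\|x^-\|+\|y^-\|$ lies between two positive constant multiples of $\rho$.

**Theorem 3.2** *Under Assumptions 2.1 and 2.2 and condition (2), suppose that (3) has a strictly complementary solution. Then every off-central path has a bounded first derivative on $(0,1]$.*

*Proof* We may assume (8). By Lemma 3.3 it suffices to show that $\rho=O(t)$.

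For $\lambda_i\le\lambda_j$, (18) gives $y^-_{ij}+\lambda_ix^-_{ij}=(\lambda_j-\lambda_i)d_{ij}$. By skew-symmetry,

$$y^-_{ij}=-\min(\lambda_i,\lambda_j)\,x^-_{ij}+O(\beta)\quad\text{for all }i,j.$$

Hence $\rho=O(\|x^-\|+\beta)$, and (15) gives $\lambda_n\|x^-\|^2\le C\beta\|x^-\|+Ct(\rho+t)$. Together these imply

$$\rho=O(\beta+t).\tag{19}$$

For $\lambda_i<\lambda_j$, equation (5) gives

$$\Gamma_{ij}=-\theta_{ij}\big((\hat V^TU\hat V)_{ij}+x^-_{ij}+2d_{ij}\big).$$

By Lemma 3.3 and (19), $\Gamma_-=O(\epsilon(\beta+t))$.

The operator $D^{[k]}$ is now symmetric and has integer eigenvalues. By Proposition 3.1, $\xi_k/\|\xi_k\|$ tends to an eigenvector $\xi_k^*$, with eigenvalue $j_k$ say. Put $\bar\xi_k=\xi_k/\langle\xi_k,\xi_k^*\rangle$. Since $D(t)=D$, equation (11) gives

$$\dot{\bar\xi}_k=(D^{[k]}-j_k)\bar\xi_k+O(\epsilon(\beta+t)).$$

Let $a$ be the norm of the components of the $\bar\xi_k$ with eigenvalue greater than $j_k$, taken together over all $k$. Let $b$ be the corresponding norm for eigenvalues less than $j_k$. Then $a,b\to0$, and $\beta=O(a+b)$ by (12). Almost everywhere,

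$$\dot a\ge a-C\epsilon(a+b+t),\qquad\dot b\le-b+C\epsilon(a+b+t).$$

Since $\epsilon\to0$, the function $a+t-b$ is nondecreasing for small $t$. It tends to $0$ with $t$, so $b\le a+t$. The first inequality then gives

$$t\frac d{dt}\log\frac{a+t}t\ge-2C\epsilon.$$

Integrating from $t$ to $t_0$ and using (8), we obtain $a+t=O(t)$. Thus $\beta=O(t)$, and (19) finishes the proof. □

*Remark 3.1* Strict complementarity is necessary for this conclusion. If $Z'$ is bounded, then $Z=(\bar X,\bar Y)+O(\mu)$ for a solution $(\bar X,\bar Y)$. Hence

$$\mu^n\det\Lambda=\det X\det Y=O\big(\mu^{2n-\mathrm{rank}\bar X-\mathrm{rank}\bar Y}\big),$$

so the two ranks add up to $n$.

For convergence alone, strict complementarity allows a constant exponent. The function $\phi$ used below is analogous to Brockett's Lyapunov function for isospectral flows [3].

**Theorem 3.3** *Under Assumptions 2.1 and 2.2, suppose that $|p_0|>1$ and that (3) has a strictly complementary solution. Then every off-central path has finite length on $(0,1]$ and converges to a strictly complementary solution.*

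*Proof* We may assume $p_0>1$. The function $\phi=\mathrm{Tr}(D\hat X\hat Y)$ is bounded. By (16),

$$2\dot\phi=U\bullet\delta_Y+W\bullet\delta_X=U\bullet W+U\bullet\mathcal HU+\delta_X\bullet(\delta_Y-\mathcal H\delta_X).$$

The first term on the right is at least $-Ct$, by (10) and Lemma 3.3. The second is nonnegative. The third equals $\sum_{i,j}x^+_{ij}(y^+_{ij}-h_{ij}x^+_{ij})$.

Fix $i,j$ and drop these indices. With $s=(\lambda_i+\lambda_j)/2$ and $r=(\lambda_i-\lambda_j)/2$, we have

$$y^+=sx^++rx^-,\qquad y^-=-sx^--rx^+,\qquad h=s-r\,\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}.$$

Consequently,

$$x^+(y^+-hx^+)=x^-y^-+\frac{(y^-)^2}s+r\left(\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}-\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\right)(x^+)^2.$$

For small $\mu$, the power $(1+p)/2$ exceeds a constant greater than $1$. As the $\lambda_i$ are fixed, the last term is at least $c_1(rx^+)^2$ for some $c_1>0$. Since $sx^-=-y^--rx^+$, the last two terms together are at least $c_2((x^-)^2+(y^-)^2)$ for some $c_2>0$.

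Summing over $i,j$ and using (15), we get $2\dot\phi\ge c_3\rho^2-Ct$ with $c_3>0$. Hence $\int_0\rho^2\,dt/t<\infty$, and Lemma 3.3 gives $\int_0^1\|Z'\|\,d\mu<\infty$. The limit is maximally complementary, and therefore strictly complementary. □

### 3.3 Necessity of the criterion

Suppose that (2) fails and that $p_0\ge0$. For every $\epsilon_0>0$ there are then $c>0$ and $\mu_0>0$ with

$$\epsilon_c\le\epsilon_0\ \text{ on }(0,\mu_0],\qquad\int_0^{\mu_0}\epsilon_c(\mu)\,\frac{d\mu}\mu=\infty.\tag{20}$$

If $p_0$ is finite, any sufficiently large $c$ will do. If $p_0=\infty$, take a value of $c$ for which the integral in (2) diverges.

Our first example has order $10$. Let

$$K_1=\begin{pmatrix}4&3\\3&4\end{pmatrix},\qquad K_2=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad K=\begin{pmatrix}K_1+K_2&K_2\\K_2&K_2\end{pmatrix}\succ0,$$

and let $J=\mathrm{diag}(m_1,\dots,m_4)=\mathrm{diag}(2,2,1,0)$. For $x\in\mathbb R^4$, with $x_0=1$, let $F_0(x)$ be the $4\times4$ matrix with entries $K_{ij}\,x_{m_i+m_j}$. Put

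$$F_1=\begin{pmatrix}4&3x_1\\3x_1&3x_2\end{pmatrix},\qquad F_2=\begin{pmatrix}3x_1&2x_2\\2x_2&2x_3\end{pmatrix},\qquad F_3=\begin{pmatrix}4x_2&3x_3\\3x_3&3x_4\end{pmatrix}.$$

Consider the SDP

$$\min\ 4x_4\quad\text{subject to}\quad X=F(x):=\mathrm{diag}(F_0,F_1,F_2,F_3)\succeq0.\tag{21}$$

Its dual constraints are $(Y\bullet\partial_iF)_{i=1}^4=(0,0,0,4)$ and $Y\succeq0$. The optimality conditions form a monotone SDLCP. The proof below exhibits strictly feasible pairs.

**Proposition 3.2** *If (2) fails and $p_0\ge0$, then (21) has an off-central path with no limit as $\mu\to0$.*

*Proof* All constants in this proof are absolute. Fix a sufficiently small absolute $\epsilon_0>0$, and choose $c,\mu_0$ as in (20). Put $\delta=1-e^{-2c}$ and $\eta=\delta\epsilon_0$.

*Step 1: a family of feasible pairs.* For $t>0$, write $x_i=t^i\hat x_i$ and $\hat F=F_0(\hat x)$, so that $F_0(x)=t^J\hat Ft^J$. For $\hat x$ near $\mathbf 1=(1,1,1,1)$ and a unit vector $u\in\mathbb R^4$, put

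$$G(\hat x,u)=\hat F^{-1}-\delta\,\frac{\hat F^{-1}uu^T\hat F^{-1}}{u^T\hat F^{-1}u}\succ0.$$

Consider the positive definite pairs

$$X=F(x),\qquad Y=t^4\,\mathrm{diag}\big(\eta\,t^{-J}Gt^{-J},\ F_1(x)^{-1},\ 2F_2(x)^{-1},\ F_3(x)^{-1}\big).\tag{22}$$

Their gap is $\mu=t^4(8+\eta(4-\delta))/10$. Each $\det F_k(x)$ is a power of $t$ times $\det F_k(\hat x)$. The dual constraints therefore reduce to

$$\partial_i\Phi(\hat x)=\eta\,G(\hat x,u)\bullet\partial_iF_0,\qquad i=1,\dots,4,\tag{23}$$

where $\Phi(x)=4x_4-\log\det F_1-2\log\det F_2-\log\det F_3$.

At $\mathbf 1$, the gradients of $\log\det F_1$, $\log\det F_2$ and $\log\det F_3$ are

$$(-6,4,0,0),\qquad(3,-4,3,0),\qquad(0,4,-6,4).$$

Thus $\nabla\Phi(\mathbf 1)=0$. The Hessian is positive definite because $x\mapsto(F_1,F_2,F_3)$ is injective. By the implicit function theorem and compactness, (23) has a unique solution $\hat x=\chi(u)$ in a fixed ball around $\mathbf 1$. Both $\chi-\mathbf 1$ and the derivative of $\chi$ are $O(\eta)$, uniformly in $u$ and $\delta\in[0,1]$.

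*Step 2: the equation of the path.* Start at the pair (22) with $\mu=\mu_0$, $u=(1,0,0,0)$ and $\hat x=\chi(u)$. Congruence by a block diagonal matrix with blocks $\pm I$ preserves the problem, equation (4) and the starting point. By uniqueness, the path is block diagonal.

By Remark 2.2, each block of $XY/\mu$ has constant eigenvalues. So the path keeps the form (22) with a smooth $u(t)$, and $\hat x=\chi(u)$ by continuity. Corollary 2.1(b) applies to the first block, with $w$ parallel to $t^Ju$. It gives

$$\dot u=-Ju+\epsilon_c\big(J+\hat FJ\hat F^{-1}+\dot{\hat F}\hat F^{-1}\big)u+\alpha u$$

for a scalar function $\alpha$. Since $\dot u\perp u$ and $\dot{\hat F}=O(\eta\|\dot u\|)$, we have $\dot u=O(1)$. With $\tau=-\log t$, it follows that

$$\frac{du}{d\tau}=(J-\alpha I)u-\epsilon_c\big(J+KJK^{-1}+O(\eta)\big)u.\tag{24}$$

*Step 3: rotation.* Write $u=(a,b)$ with $a,b\in\mathbb R^2$, and let $r=\|b\|/\|a\|$. While $r\le1$, equation (24) gives $dr/d\tau\le-r+C\epsilon_0$ almost everywhere. Initially $r=0$, so $r\le C\epsilon_0$ for all $\mu\le\mu_0$.

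The first block column of $K^{-1}$ consists of $K_1^{-1}$ and $-K_1^{-1}$. Hence the leading $2\times2$ block of $J+KJK^{-1}$ is

$$4I+K_2\,\mathrm{diag}(1,2)\,K_1^{-1}=4I+\frac17\begin{pmatrix}2&2\\-2&5\end{pmatrix}.$$

By (24), the polar angle $\varphi$ of $a$ satisfies

$$\frac{d\varphi}{d\tau}=\epsilon_c\left(\frac{2a_1^2-3a_1a_2+2a_2^2}{7\|a\|^2}+O(\epsilon_0)\right)\ge\frac{\epsilon_c}{20},$$

because the fraction is at least $1/14$. By (20), $\varphi\to\infty$ as $\mu\to0$.

By (22), the $(1,1)$ entry of $Y$ equals

$$\eta\left(\frac47-\delta\,\frac{(K_1^{-1}a)_1^2}{a^TK_1^{-1}a}+O(\delta\epsilon_0)\right).$$

The fraction multiplying $\delta$ is $4/7$ when $a$ is parallel to $(1,0)$, and $0$ when $a$ is parallel to $(3,4)$. Both cases occur for arbitrarily small $\mu$. As $\epsilon_0$ is small, this entry has no limit. □

Our second example is the SDP of order $2$ whose feasible pairs are

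$$X=\begin{pmatrix}1&0\\0&x\end{pmatrix}\succeq0,\qquad Y=\begin{pmatrix}y_1&y_2\\y_2&1\end{pmatrix}\succeq0.\tag{25}$$

It is a simpler relative of the example in [17, Sect. 3]. It satisfies Assumption 2.1, and its unique solution $x=y_1=y_2=0$ is strictly complementary.

**Proposition 3.3** *If (2) fails and $p_0\ge0$, then (25) has an off-central path whose first derivative is unbounded as $\mu\to0$.*

*Proof* Choose $c,\mu_0$ as in (20) with $\epsilon_0=1/2$. Put $\delta=e^{2c}-1$ and $\lambda=2/(2+\delta)$. Consider pairs with

$$Y=\lambda\mu(X^{-1}+\delta vv^T),\qquad v=\frac{(1,\zeta)^T}{\sqrt{1+x\zeta^2}}.$$

They satisfy $X\bullet Y=2\mu$. With $\omega=x\zeta^2/(1+x\zeta^2)$, feasibility means $x=\lambda\mu(1+\delta\omega)$. Also, $y_2=\lambda\mu\delta\zeta(1-\omega)$.

Start at $\mu=\mu_0$ with $\omega=1/2$ and $\zeta>0$. By Corollary 2.1(a), $v$ solves a diagonal linear system, so neither of its coordinates vanishes. With $\kappa=\mu x'/x$, the same corollary gives

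$$\mu\zeta'=-\epsilon_c\kappa\zeta,\qquad\mu\omega'=\omega(1-\omega)(1-2\epsilon_c)\kappa.$$

Differentiating the feasibility relation gives

$$\kappa=1+\frac{\delta\omega(1-\omega)(1-2\epsilon_c)}{1+\delta\omega}\,\kappa.$$

For $\mu\le\mu_0$ the fraction lies in $[0,1)$, so $\kappa\ge1$. Thus $\omega\le1/2$ on $(0,\mu_0]$, and

$$\zeta(\mu)\ge\zeta(\mu_0)\exp\int_\mu^{\mu_0}\epsilon_c(s)\,\frac{ds}s\longrightarrow\infty.$$

Hence $y_2/\mu\to\infty$, while $y_2\to0$ by Theorem 2.1. Therefore $y_2'$ is unbounded. □

We can now state the main theorem.

**Theorem 3.4** *Let the search direction satisfy Assumption 2.2. The following are equivalent.*

(a) *$\int_0^1e^{-c|p(\mu)|}\,d\mu/\mu<\infty$ for every $c>0$.*

(b) *For every monotone, strictly feasible SDLCP, every off-central path converges as $\mu\to0$.*

(c) *For every monotone, strictly feasible SDLCP, every off-central path has finite length on $(0,1]$ and converges to a maximally complementary solution.*

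(d) *For every monotone, strictly feasible SDLCP with a strictly complementary solution, every off-central path has a bounded first derivative on $(0,1]$.*

*The equivalences remain true if (b)–(d) are restricted to SDPs.*

*Proof* (a) ⇒ (c) is Theorem 3.1, (c) ⇒ (b) is immediate, and (a) ⇒ (d) is Theorem 3.2.

If (a) fails, Propositions 3.2 and 3.3 give SDPs violating (b) and (d). When $p_0<0$, exchange $X$ and $Y$ in these examples, as in Remark 2.1. □

## 4 Conclusions

For the directions of Assumption 2.2, one integral condition decides whether the off-central paths converge on all monotone, strictly feasible problems. The same condition decides whether their first derivatives are bounded on all those with a strictly complementary solution. This answers the convergence question of [17] for each of these directions. No constant exponent meets the condition, whereas $p(\mu)=(\log\log(e+1/\mu))^2$ does. On strictly complementary problems, a constant exponent with $|p|>1$ already gives convergence.

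Theorem 3.3 is only a sufficient condition and makes no assertion for $|p_0|\le1$. Our estimates concern individual continuous paths, and their constants depend on the path, in particular on the gaps between the distinct eigenvalues of $XY/\mu$. Since an algorithm changes path at every step, deducing superlinear convergence of its iterates would require further estimates that are uniform over those paths.
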